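# Tight Bounds for Public Incentives Against Power Grabs

Claude

*Autonomous unpublished manuscript*

or How Much a Delegation Can Carry Past a Stake-Pool Cartel

**Abstract**

In a pooled proof-of-stake system, the incumbent operators can keep a competitor out by refusing to record its registration. Kiayias, Koutsoupias and Stouka counter this by compounding the registration with delegations that an operator wants to record. Suppose that the delegations are worth $g$ to an operator and that the registration costs it $B$. Their single-round game has a "revolution" equilibrium only if $g\ge B$, and censorship remains an equilibrium even then.

We determine how far this can be improved by *public* mechanisms, in which operators move one at a time and all offers and moves are seen by everyone. We consider $k\ge2$ operators who cannot pay or punish one another. Each is independently and privately loyal to the cartel with probability $\varepsilon\in(0,1)$, and is otherwise risk-neutral and rational. Given a leader schedule announced in advance, a pre-signed sequence of randomized compounded transactions registers the competitor with probability at least $1-\varepsilon^{k-1}e^{B/g}$ in *every* Nash equilibrium. Conversely, if each operator's rewards lie in $[0,g]$, *no* equilibrium of any public mechanism registers it with probability above $(g/B)\big((k-1)\ln(1/\varepsilon)+1/k\big)$. For all $g<B$ we find the optimal probability exactly, and show that it is the same whether a mechanism is judged by its best or its worst equilibrium.

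# 1 Introduction

A ledger that elects its own maintainers has to record the transactions that replace them. In a pooled proof-of-stake (PoS) system the maintainers are the stake-pool operators, and the registration of a cheaper pool hurts all of them. They can therefore hold on to power simply by leaving such registrations out of their blocks. Brünjes et al. [3] raised this problem, and Kiayias, Koutsoupias and Stouka [8] analyzed it as a game.

The mechanism of [8] has two parts. The randomness of the ledger selects a pool for an audit, which frees the stake of its members. The members may then *compound* their new delegations with a registration, so that neither can be recorded without the other. If enough of them do so, the audited operator prefers a new competitor to the loss of their stake.

This leaves two difficulties. The rebels must control enough stake to outweigh everything that the operator loses from competition. They must also coordinate, since there is always an equilibrium in which all of them capitulate. The first requirement looks unavoidable, because an operator would hardly accept a bundle that is worth less than nothing. We therefore ask: *how much harm can a delegation of a given value carry onto the ledger?*

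Let $g$ be the value of the delegation to the operator who receives it, and let $B$ be the loss that the registration causes to each of the $k$ operators. We call $B/g$ the *leverage*. As in [8], a single operator suffices to record a transaction. Rational operators are risk-neutral, and operators cannot pay or punish one another outside the mechanism. Our constructions also assume that the leader schedule is announced in advance.

*Our Results:* The single-round revolutions of [8] have leverage at most one. We show that the same two ingredients, compounding and ledger randomness, give much more, and we find their limit.

(I) If the operators are commonly known to be rational, any leverage is possible. The member signs a sequence of mutually exclusive delegations that carry the registration with decreasing probabilities. With $L$ slots, no two consecutive ones having the same leader, any leverage below $L$ gives immediate and certain inclusion in every Nash equilibrium. For subgame perfect equilibria, the factor $L$ is optimal (Theorem 1).

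(II) The construction tolerates operators who are not rational. Suppose that each operator is Byzantine with probability at most $\varepsilon$, and that types and Byzantine choices are independent across operators. Then a *ladder* of such transactions succeeds with probability at least $1-\varepsilon^{k-1}e^{B/g}$ in every equilibrium (Theorem 2). One member can sign the whole ladder, so the members need not coordinate.

(III) Our main result is a matching lower bound. Suppose that each operator is independently *loyal* with probability $\varepsilon\in(0,1)$, meaning that it always censors. Consider any public mechanism in which each operator's rewards lie in $[0,g]$, where $g<B$. It may use audits, lotteries, adaptive signals by the members and arbitrarily many rounds. In every equilibrium, the registration succeeds with probability at most

$$
P^*=\frac gB\left[1+z-\frac{k-1}{k}\,(\pi e^{z})^{\frac k{k-1}}-\frac{\varepsilon^k}{k}\right],
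\quad\text{where }\ \pi=\varepsilon^{k-1},\ \ z=\min\Big\{\ln\frac1\pi,\ \frac Bg-1\Big\}
\tag{1}
$$

(Theorem 3). There are ladders all of whose equilibria come arbitrarily close to $P^*$ (Theorem 4).

Here $\pi$ is the probability that all the rivals of a given operator are loyal. When $\pi$ is small, the largest leverage that allows nearly certain success is thus asymptotically $\ln(1/\pi)$. For example, take $100$ operators, each loyal with probability $1/2$. A delegation worth $B/60$ succeeds with probability above $0.999$ in every equilibrium of our ladder. With rewards limited to $B/140$, no public mechanism reaches probability $1/2$ in any equilibrium.

Much of the later work on censorship asks what an adversary must pay block producers to omit a transaction [2, 6, 14]. The closest to ours is that of Fox, Pai and Resnick [6], who put concurrent proposers in a prisoner's dilemma by promising a large tip to a sole includer. Little is paid in equilibrium, but the promised tip must still exceed what a proposer gains by censoring. Our limit $g$ applies off the equilibrium path as well.

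Our construction draws on several ideas from economics. Playing the members of a group against one another appears in work on exclusive contracts [7, 12, 15] and vote buying [5]. Abreu and Matsushima [1] slice an outcome into lotteries so that small transfers can govern it. The game in (I) is a version of Rosenthal's centipede [13], and a small probability of committed players is known to slow the unravelling of such games [9, 11]. In particular, the game induced by a ladder is a discrete relative of Matsushima's timing game with behavioral arbitrageurs [10]. We claim no novelty for these unravelling effects. To our knowledge, what is new is the bound over all public mechanisms and the exact optimum (1), along with their use for compounded transactions.

# 2 Cartels and Public Mechanisms

There are $k\ge2$ operators. Each is independently loyal with probability $\varepsilon\in[0,1)$ and rational otherwise, and each knows only its own type. Throughout, $0<g<B$, $\gamma=g/B$ and $\pi=\varepsilon^{k-1}$.

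**Definition 1.** *A* public mechanism *runs in slots $t=1,2,\dots$, each of which has two steps.*

1. *A signal is drawn from a countable set, with a distribution that depends only on the earlier signals and actions. It names a* leader *among the operators and a finite menu of actions that contains* censor.
2. *The leader chooses an action from the menu. A loyal leader always chooses* censor.

*All signals and actions are seen by everyone. The complete history determines, measurably, an outcome $X\in[0,1]$ and rewards $r_1,\dots,r_k\in[0,g]$. If every action is* censor, *then $X=0$. A rational operator $i$ maximizes the expectation of $r_i-BX$.*

A strategy chooses actions based on the history and on private coins. An *equilibrium* is a Nash equilibrium among the rational types, with expectations taken over the types of the others. Its *success* is $\mathbb E[X]$.

Usually $X$ indicates whether the new pool is registered, so that success is a probability. Fractional values allow a late registration to do less harm than an early one. The action censor stands for producing a block that does nothing to advance the registration.

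The signals account for leader election, audits, ledger randomness and everything that the members diffuse in the peer-to-peer network. Thus the members' strategies are part of the mechanism, and our lower bound holds even if they can commit to them. The rewards account for the operators' other gains and losses. Only their range matters, so penalties are covered by adding a constant. We do not bound the sum of the rewards.

To recover the single-round game of [8], let $u^P_y$ be the audited operator's utility with its pool intact, $u^P_\alpha$ its utility without the rebels' stake, and $u'^P$ its utility after the revolution. Then $g=u^P_y-u^P_\alpha$ and $B=u^P_y-u'^P$. The condition $u'^P\ge u^P_\alpha$, which [8, Theorem 2] requires for a revolution, says exactly that $g\ge B$. We work entirely in the range where it fails.

We will use the following terms. A *node* is a history that ends with a signal. It is *quiet* if all the actions in it are censor. A leader *departs* if it chooses any action other than censor.

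# 3 Fully Rational Cartels

Our constructions extend the compounded transactions of [8] with a slot number and a probability.

**Definition 2.** *A* ticket *with reward $r\le g$ and probability $p$ is a transaction that is valid in one specified slot. It gives the leader of that slot a delegation, or a fee, worth $r$. It also registers the new pool if $\rho<p$, where $\rho$ is a uniform number in $[0,1)$ drawn by the ledger after all tickets have expired.*

A member signs and diffuses all its tickets in advance. They share a nonce, so at most one can be recorded. The registration certificate is valid only through a ticket, and it takes effect at the same time whichever ticket is recorded. We assume that the value $r$ does not depend on $\rho$.

In the resulting game the schedule is fixed, and the only public events are the leaders' decisions to accept or censor their tickets. The first acceptance ends the game. If the accepted ticket is $(r,p)$, its holder gets $r-Bp$ and every other operator gets $-Bp$. This is a public mechanism, and it has an equilibrium because the game is finite.

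An operator who refuses a ticket avoids only the *difference* between its probability and that of the ticket eventually accepted. A small reward can pay for this difference, as the next theorem shows.

**Theorem 1.** *Let $\varepsilon=0$.*

*(I) Take $L>B/g$ slots, no two consecutive ones having the same leader. Issue for slot $n$ a ticket with reward $g$ and probability $p_n=(L+1-n)/L$. In every equilibrium the first ticket is accepted, so the success is $1$.*

*(II) If a public mechanism offers a choice only in its first $L$ slots, then every subgame perfect equilibrium has success at most $Lg/B$.*

*Proof.* For (I), let $n$ be the last slot reached with positive probability. Its ticket is accepted whenever it is reached. This follows from the choice of $n$ if $n<L$, and from $g-B/L>0$ if $n=L$. Suppose that $n>1$. Then the leader of slot $n-1$ refuses with positive probability, and gets $-Bp_n$ when it does. Accepting would give it $g-B/L-Bp_n$, which is more. Hence $n=1$.

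For (II), we claim that the expectation of $X$, given an equilibrium departure at a quiet node of slot $t$, is at most $(L+1-t)\gamma$. Call this expectation $q$, and assume the claim for later slots. The departing leader gets at most $g-Bq$. It could instead censor at this and all later quiet nodes, and return to its equilibrium strategy once another operator departs. This gives at least $-B(L-t)\gamma$. So $q\le\gamma+(L-t)\gamma$. The claim follows by backward induction, and it implies (II). □

# 4 Our Ladder Mechanism

When some operators may be loyal, a leader can hope that nobody else will accept. We respond by lowering the probability more slowly and approaching each operator many times.

**Definition 3.** *Let $0<z\le B/g-1$, let $M>z+1$ and $J\ge0$ be integers, and put $\eta=z/(M-1)$. The* ladder *with parameters $(z,M,J)$ has rungs $m=-J,\dots,M$, played in this order. On rung $m$, operators $1,\dots,k$ in turn hold a ticket with reward $g\varphi_m$ and probability $p_m$, where*

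$$
\varphi_m=(1-\eta)^{\max\{-m,0\}},\qquad p_m=\gamma\big(1+z-\eta\max\{m,0\}\big).
$$

Up to rung $0$ the reward rises and the probability stays at $p_0\le1$. After that the reward stays at $g$ and the probability falls to $p_M=\gamma(1-\eta)$. A ladder fits into any announced schedule that contains the sequence $1,\dots,k$, repeated $J+M+1$ times, as a subsequence.

*Strategies.* A pure strategy of operator $i$ is the rung $\tau_i\in\{-J,\dots,M,\infty\}$ on which it accepts if nobody has accepted before. A strategy profile, together with the random types, makes $\tau_1,\dots,\tau_k$ independent random variables. Define

$$
S(m)=\prod_j\Pr[\tau_j>m],\qquad H_i(m)=\prod_{j\ne i}\Pr[\tau_j>m],
$$

$$
G_i(m)=\prod_{j<i}\Pr[\tau_j>m]\prod_{j>i}\Pr[\tau_j\ge m].
$$

Thus $G_i(m)$ is the probability that no rival accepts before the ticket of $i$ on rung $m$. We have

$$
S(m)\le H_i(m)\le G_i(m)\le H_i(m-1). \tag{2}
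$$

*Utilities.* For the moment, allow the loss of operator $i$ to be any $B_i\in[0,B]$. If it chooses $m\le M$, the accepted ticket lies on rung $\min\{m,\min_{j\ne i}\tau_j\}$. The registration then has probability $p_0-\gamma\eta\sum_{0\le l<m}H_i(l)$. The utility of $i$ is therefore $gW_i(m)-B_ip_0$, where

$$
W_i(m)=\varphi_mG_i(m)+\eta\,\frac{B_i}{B}\sum_{0\le l<m}H_i(l). \tag{3}
$$

The choices $M$ and $\infty$ differ only when the last ticket of $i$ is reached. So the utility of $M$ exceeds that of $\infty$ by

$$
G_i(M)\,(g-B_ip_M)\ \ge\ g\eta\,G_i(M). \tag{4}
$$

The following lemma says that an operator will wait only if its rivals accept slowly.

**Lemma 1.** *Suppose that $n\in\{0,\dots,M\}$ is a best response for operator $i$ with some loss $B_i\in[0,B]$, and that $G_i(n)\le\pi$. Then, for $0\le m\le n$,*

$$
G_i(m)\ \le\ \pi+\eta\sum_{l=m}^{n-1}G_i(l)\ \le\ \pi(1-\eta)^{m-n}.
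$$

*Proof.* The first inequality follows from $W_i(m)\le W_i(n)$, (2) and (3). Call the middle expression $A_m$. Then $A_n=\pi$, and for $m<n$ we have $A_m=A_{m+1}+\eta G_i(m)\le A_{m+1}+\eta A_m$. Hence $A_m\le A_{m+1}/(1-\eta)$. □

We apply the lemma to the rational operator who waits longest. All its rational rivals accept before it does, and they do so slowly. If the ladder is short, they can only manage this when an acceptance on the very first rung is likely. The argument tolerates more general types than those of Section 2.

**Theorem 2.** *Suppose that the operators' types are independent. Each operator is Byzantine with probability at most $\varepsilon$, in which case it draws $\tau_i$ from an arbitrary fixed distribution using its own coins. Otherwise it is rational, with a private loss from a finite subset of $[0,B]$.*

*Take the ladder with $z=B/g-1$, $M=\lceil(B/g)^2\rceil$ and $J=0$. In every equilibrium, with probability at least*

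$$
1-\varepsilon^{k-1}e^{B/g},
$$

*one of the first $k$ tickets is accepted. These tickets register the new pool with certainty.*

*Proof.* We first find $i$ and $n$ as in Lemma 1. If $\infty$ is a best response for some rational type of some operator $i$, then (4) shows that $G_i(M)=0$ and that $M$ is also a best response. In this case take $n=M$. Otherwise, consider the last ticket that any rational type chooses with positive probability. Let $i$ be its holder and $n$ its rung. All rational rivals choose earlier tickets, so $G_i(n)\le\pi$.

By (2) and Lemma 1,

$$
S(0)\le\pi(1-\eta)^{-M}\le\pi\exp\Big(\frac{M\eta}{1-\eta}\Big)=\pi\exp\Big(\frac{z+\eta}{1-\eta}\Big).
$$

Since $M-1\ge z(z+2)$, we have $\eta\le1/(z+2)$. The last exponent is thus at most $z+1=B/g$. Finally, $p_0=\gamma(1+z)=1$. □

# 5 The Lower Bound

A general mechanism can do much more than a ladder. It can adapt to refusals, ask several operators to act, or first offer them harmless actions that reveal who is rational. We now show that none of this improves on (1).

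The idea is as follows. An operator who departs first accepts a chance of revolution at most $\gamma$ above the chance it would face by waiting for a rival. That rival reasons in the same way about the next one. Success is therefore bounded by $\gamma$ times the expected length of a chain of hypothetical departures. Such chains cannot be long, because each refusal by an operator who might have departed is evidence that it is loyal, and the prior limits the total amount of this evidence.

**Theorem 3.** *Let $0<\varepsilon<1$. Every equilibrium of every public mechanism has success at most $P^*$. It also has success at most*

$$
\frac gB\Big((k-1)\ln\frac1\varepsilon+\frac{1-\varepsilon^k}{k}\Big), \tag{5}
$$

*and the two bounds coincide when $B/g\ge1+\ln(1/\pi)$.*

Fix a mechanism and an equilibrium $\sigma$. Consider the mixture in which operator $i$ always censors with probability $\varepsilon$ and follows $\sigma_i$ otherwise. Let $\bar\sigma_i$ be its behavioral form. At each node, $\bar\sigma_i$ plays the conditional distribution of the mixture's action given the earlier actions of $i$. Since the types are independent, equilibrium play is distributed as if each $i$ followed $\bar\sigma_i$ with fresh coins at every node. Since $\varepsilon>0$, the strategy $\bar\sigma_i$ is defined at every node before which $i$ has always censored.

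We consider only quiet nodes that have positive probability when everyone censors. For such a node $h$, let $a(h)$ be the probability that its leader departs under $\bar\sigma$. If $a(h)>0$, the first departure occurs at $h$ with positive probability, and we put

$$
q(h)=\mathbb E[X\mid\text{the first departure occurs at }h].
$$

We write $\bot$ for the absence of a departure and put $q(\bot)=0$.

**Lemma 2.** *Let $h$ be a quiet node with leader $i$ and $a(h)>0$. Suppose that $i$ censors from $h$ onward while the others follow $\bar\sigma$. Let $h'$ be the node of the first departure, or $\bot$ if there is none. Then*

$$
q(h)\le\gamma+\mathbb E[q(h')].
$$

*Proof.* Let the rational type of $i$ deviate as follows. It follows $\sigma_i$, except in the event that $h$ is reached and $\sigma_i$ tells it to depart. In that event it censors until another operator departs, and from then on it follows $\bar\sigma_i$.

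The event has positive probability, and play outside it is unchanged. Conditional on it, $\sigma_i$ gives utility at most $g-Bq(h)$, since only a rational leader departs. Under the deviation, everyone follows $\bar\sigma$ after the departure at $h'$. So the conditional expectation of $X$ is exactly $q(h')$. Rewards are nonnegative, and hence the deviation gives at least $-B\,\mathbb E[q(h')]$. The lemma follows because the deviation is not profitable. □

The deviator switches to $\bar\sigma_i$, rather than $\sigma_i$, so that it behaves just as the others expect. This is why the proof needs no information about the mechanism after the first departure.

The next lemma will bound the length of the chain. A *run* in a sequence of colored points is a maximal block of consecutive points of one color.

**Lemma 3.** *Color an interval of length $s$ measurably with $k$ colors. The expected number of runs in a unit-rate Poisson process on the interval is at most*

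$$
f(s)=\frac{k-1}{k}\,s+\frac{1-e^{-s}}{k}.
$$

*Proof.* The number of runs is the number of points minus the number of consecutive pairs of equal color. Consecutive pairs $x<y$ have intensity $e^{-(y-x)}\,dx\,dy$. So the expected number of runs is $s-\frac12\sum_iQ(\psi_i)$, where $\psi_i$ is the indicator of color $i$ and

$$
Q(\psi)=\int_0^s\!\!\int_0^s e^{-|x-y|}\psi(x)\psi(y)\,dx\,dy.
$$

The form $Q$ is positive semidefinite, because

$$
e^{-|x-y|}=2\int_{\mathbb R}e^{x-v}\mathbf 1[x\le v]\;e^{y-v}\mathbf 1[y\le v]\,dv.
$$

It is therefore convex, and

$$
\sum_iQ(\psi_i)\ \ge\ \frac1k\,Q\Big(\sum_i\psi_i\Big)=\frac2k\,(s-1+e^{-s}).
$$

Substituting this gives the lemma. □

*Proof of Theorem 3.* Let $T=k\ln(1/\varepsilon)$. Let $\Omega=(h_1,h_2,\dots)$ be the random sequence of nodes obtained when every leader censors.

**Marking the quiet nodes.** Fix $\Omega$ and an operator $i$. The product of $1-a(h_t)$ over the nodes led by $i$, up to any slot, is the probability that its mixture censors at all of them. This is at least $\varepsilon$. Taking logarithms and summing over the operators gives

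$$
\sum_t-\ln\big(1-a(h_t)\big)\le T.
$$

Starting from $0$, lay out consecutive half-open intervals $I_1,I_2,\dots\subseteq[0,T)$, where $I_t$ has length $-\ln(1-a(h_t))$. Color $I_t$ with the leader of $h_t$. Draw a unit-rate Poisson process on $[0,T)$ independently of $\Omega$, and *mark* $h_t$ if $I_t$ contains a point.

Given $\Omega$, the nodes are marked independently with probabilities $a(h_t)$, and almost surely only finitely many are marked. Group the marked nodes into runs by leader. Let $R$ be the number of runs and $v_1,\dots,v_R$ their first nodes, and put $v_n=\bot$ for $n>R$. Then $v_1$ is distributed as the node of the first departure in equilibrium, so

$$
\mathbb E[X]=\mathbb E[q(v_1)].
$$

**Following the chain.** Fix $s\in[0,T]$, and let $E$ be the event that $[0,T-s)$ contains no point. It has probability $e^{s-T}$ and is independent of $\Omega$.

Condition on $E$ and on $v_n=h$, where $h$ is a node of slot $t$. The interval $I_t$ contains a point, so all later intervals lie in $[T-s,T)$. Moreover, the event $v_n=h$ depends only on the signals and marks up to slot $t$. Hence the later signals and marks have their original distribution given $h$.

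Now $v_{n+1}$ is the first marked node after $h$ whose leader differs from that of $h$. It is therefore distributed as the node $h'$ of Lemma 2. Averaging that lemma over $h$, we get

$$
\mathbb E[q(v_n)\mid E]\le\gamma\Pr[R\ge n\mid E]+\mathbb E[q(v_{n+1})\mid E].
$$

The last term is at most $\Pr[R>n\mid E]$, which tends to zero. Summing over $n$ gives

$$
\mathbb E[q(v_1)\mid E]\le\gamma\,\mathbb E[R\mid E].
$$

Given $E$ and $\Omega$, the variable $R$ counts the runs of a Poisson process on a colored interval of length at most $s$. Since $f$ is increasing, Lemma 3 gives $\mathbb E[R\mid E]\le f(s)$. Outside $E$ we use $q\le1$. Altogether,

$$
\mathbb E[X]\le1-e^{s-T}+e^{s-T}\gamma f(s). \tag{6}
$$

**Choosing $s$.** The choice $s=T$ gives (5). Next, take $z$ as in (1) and $s=kz/(k-1)\le T$. Put $w=e^{s-T}=(\pi e^z)^{k/(k-1)}$. Then $wf(s)=wz+(w-\varepsilon^k)/k$. By the definition of $z$, either $w=1$ or $\gamma(1+z)=1$. In both cases $1-w=\gamma(1+z)(1-w)$. So the right side of (6) equals

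$$
\gamma\Big[(1+z)(1-w)+wz+\frac{w-\varepsilon^k}{k}\Big]=P^*.
$$

If $B/g\ge1+\ln(1/\pi)$, the two choices of $s$ are the same. □

**Remark 1.** *Theorem 3 also holds if the operators have known losses $B_i\ge B$. The losses enter only through Lemma 2, where $g/B_i\le\gamma$.*

# 6 Matching the Lower Bound

Theorem 3 limits the best equilibrium of any public mechanism. We now show that the worst equilibrium of a fine ladder approaches this limit. The equality case of Lemma 3 suggests that all operators should accept at the same rate. The purpose of the rungs with rising rewards is to stop the operators who are early in the schedule from rushing ahead of the others.

**Theorem 4.** *Let $0<\varepsilon<1$, with types as in Section 2. For every $\delta>0$ there is a ladder in which every equilibrium has success at least $P^*-\delta$.*

*Proof.* Take $z$ as in (1) and let $M$ be large. For every integer $m$ put

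$$
\theta_m=\pi(1-\eta)^{m-M},
$$

and choose $J\ge0$ with $\theta_{-J}\ge1$. Fix an equilibrium of the ladder $(z,M,J)$. All losses in (3) are now equal to $B$.

Loyal operators never accept, so $G_i(M)\ge\pi>0$ for every $i$. By (4), no rational operator chooses $\infty$. Hence $H_i(M)=\pi$ for every $i$, and $S(M)=\varepsilon^k$.

**First we show that $S(m)\le\theta_m$ for $-J-1\le m\le M$.** For $m=-J-1$ this follows from the choice of $J$. Consider the last ticket that a rational operator chooses with positive probability. Let $i$ be its holder and $n$ its rung. Then $G_i(m)=\pi$ for $n\le m\le M$, and (3) gives $W_i(M)\ge W_i(n)$. So $M$ is a best response for $i$.

Lemma 1, applied to this best response, gives $G_i(m)\le\theta_m$ for $0\le m\le M$. It also gives

$$
W_i(M)\le\pi+\eta\sum_{l=0}^{M-1}G_i(l)\le\theta_0.
$$

For $-J\le m<0$ we then have $\varphi_mG_i(m)=W_i(m)\le\theta_0$, which again says that $G_i(m)\le\theta_m$. The claim follows from (2).

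**Next we show that $W_j(m)\le\theta_{-1}$ for every operator $j$ and every rung $m$.** It suffices to prove this for one best response of $j$. Let $n$ be the first rung that $j$ chooses with positive probability. For rungs $l\le n$ we have $\Pr[\tau_j>l-1]=1$, and so

$$
H_j(l)\le G_j(l)\le H_j(l-1)=S(l-1)\le\theta_{l-1}.
$$

If $n\le0$, then $W_j(n)\le\varphi_n\theta_{n-1}=\theta_{-1}$. If $n>0$, we use $\eta\theta_{l-1}=\theta_{l-1}-\theta_l$ to get

$$
W_j(n)\le\theta_{n-1}+\eta\sum_{l=0}^{n-1}\theta_{l-1}=\theta_{-1}.
$$

**Finally we bound the success.** From rung $0$ onward, each move to the next rung lowers the probability of registration by $\gamma\eta$. If rung $M$ also passes without an acceptance, the remaining $p_M\le\gamma$ is lost. Hence

$$
\mathbb E[X]\ \ge\ \gamma\Big[1+z-\eta\sum_{m=0}^{M-1}S(m)-\varepsilon^k\Big]. \tag{7}
$$

Put $\beta=1/(k-1)$. Since $\prod_jH_j(m)=S(m)^{k-1}$, the inequality of arithmetic and geometric means gives

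$$
S(m)=\Big(\prod_jH_j(m)^{1+\beta}\Big)^{1/k}\le\frac1k\sum_jH_j(m)^{1+\beta}. \tag{8}
$$

Fix $j$, and for $0\le m\le M$ let

$$
Z_m=\theta_{-1}-\eta\sum_{0\le l<m}H_j(l).
$$

The bound $W_j(m)\le\theta_{-1}$ gives $H_j(m)\le G_j(m)\le Z_m$. It follows that $Z_M\ge\pi$, and that $Z_{m+1}\ge(1-\eta)Z_m$ for $m<M$. For such $m$,

$$
\eta H_j(m)^{1+\beta}\le(Z_m-Z_{m+1})\,Z_m^\beta\le(1-\eta)^{-\beta}\int_{Z_{m+1}}^{Z_m}x^\beta\,dx.
$$

We sum over $m$, average over $j$, and use (8) and $\pi^{1+\beta}=\varepsilon^k$. This gives

$$
\eta\sum_{m=0}^{M-1}S(m)\le(1-\eta)^{-\beta}\,\frac{k-1}{k}\Big(\theta_{-1}^{\,k/(k-1)}-\varepsilon^k\Big).
$$

Substituting in (7), we obtain a lower bound on success that does not depend on the equilibrium. As $M\to\infty$ we have $\eta\to0$ and $\theta_{-1}\to\pi e^z$. The bound therefore tends to

$$
\gamma\Big[1+z-\frac{k-1}{k}\Big((\pi e^z)^{k/(k-1)}-\varepsilon^k\Big)-\varepsilon^k\Big]=P^*.\qquad\square
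$$

**Hidden moves.** Theorem 3 needs the moves to be public. Suppose instead that the operators cast sealed, binding votes, that each vote in favor earns $g$, and that one such vote registers the pool. If all its rational rivals vote in favor, an operator is pivotal only with probability $\pi$. Voting in favor is thus an equilibrium up to leverage $1/\pi$, exponentially beyond what public mechanisms allow. Censorship is also an equilibrium of this game. We leave open the optimal leverage in the worst equilibrium when moves or offers can be hidden.

**Cartels that can punish.** Theorems 1(I), 2 and 4 need the operators to be unable to punish one another. If the cartel can fine anyone who accepts a ticket an amount $g$, then universal censorship is again an equilibrium of every ladder. A large enough fine also removes the revolution equilibria of [8].

# References

[1] D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica* 60(5), 1992.

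[2] Z. Avarikioti, O. Sofikitis and C. Stefo. Playing the SMR game with existential honesty. arXiv:2611.24586, 2026.

[3] L. Brünjes, A. Kiayias, E. Koutsoupias and A.-P. Stouka. Reward sharing schemes for stake pools. *IEEE EuroS&P*, 2020. Full version in [4].

[4] L. Brünjes, A. Kiayias, E. Koutsoupias and A.-P. Stouka. Reward sharing schemes for stake pools. arXiv:1807.11218.

[5] E. Dal Bó. Bribing voters. *American Journal of Political Science* 51(4), 2007.

[6] E. Fox, M. M. Pai and M. Resnick. Censorship resistance in on-chain auctions. arXiv:2301.13321, 2023.

[7] G. Genicot and D. Ray. Contracts and externalities: how things fall apart. *Journal of Economic Theory* 131(1), 2006.

[8] A. Kiayias, E. Koutsoupias and A.-P. Stouka. Incentives against power grabs or how to engineer the revolution in a pooled proof of stake system. arXiv:2111.08562, 2021.

[9] D. Kreps, P. Milgrom, J. Roberts and R. Wilson. Rational cooperation in the finitely repeated prisoners' dilemma. *Journal of Economic Theory* 27(2), 1982.

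[10] H. Matsushima. Behavioral aspects of arbitrageurs in timing games of bubbles and crashes. *Journal of Economic Theory* 148(2), 2013.

[11] R. McKelvey and T. Palfrey. An experimental study of the centipede game. *Econometrica* 60(4), 1992.

[12] E. Rasmusen, J. M. Ramseyer and J. Wiley. Naked exclusion. *American Economic Review* 81(5), 1991.

[13] R. Rosenthal. Games of perfect information, predatory pricing and the chain-store paradox. *Journal of Economic Theory* 25(1), 1981.

[14] A. Saraf, I. Kaklamanis, S. Wadhwa and F. Elsheimy. Price of censorship: censorship resistance and throughput under rational concurrent proposers. arXiv:2607.16995, 2026.

[15] I. Segal and M. Whinston. Naked exclusion: comment. *American Economic Review* 90(1), 2000.
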